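# APPROXIMATE SCALING OF BALLS AND POLYHEDRA: LOWER BOUNDS ON THE SIZE OF FORMULATIONS

Claude

*Autonomous unpublished manuscript*

Eaves and Freund expected that three optimal containment problems cannot be formulated as convex programs without converting polyhedra from one representation to the other. We prove worst-case size bounds to this effect, with no complexity assumption, for linear, convex quadratic and semidefinite programs that describe the feasible scales and translates, even approximately. For a ball containing a polytope given by half-spaces, the threshold is exactly $\sqrt{3/2}$. A quadratic program of linear size, whose data include the smallest containing ball, attains this factor. Every smaller constant factor can require size $\exp(\Omega(n^{1/5}))$ for polytopes given by $2n$ half-spaces in $\mathbb R^n$. In the other two problems even a factor $n^\gamma$ can require size $\exp(n^\gamma)$, for an absolute constant $\gamma>0$.

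*Key words:* Optimal Scaling, Containment, Balls, Polyhedra, Quadratic Programming, Semidefinite Programming, Extended Formulations.

## 1. Introduction

Following Eaves and Freund [6], call a polyhedron an H-cell if it is given by inequalities, and a W-cell if it is given by generating points and rays. A ball is a B-cell. Their problem has two equivalent forms.

**Optimal containment problem (OCP).** Given cells $\mathcal X$ and $\mathcal Y$ in $\mathbb R^n$, solve

$$\text{OCP1:}\quad \sup\{s>0\mid s\mathcal X+t\subseteq\mathcal Y\}\qquad\text{or}\qquad\text{OCP2:}\quad\inf\{s>0\mid \mathcal X\subseteq s\mathcal Y+t\}$$

over scales $s$ and translates $t$.

Many cases are written in [6] as linear or quadratic programs. Three are singled out as apparently having no convex formulation. Listing the type of $\mathcal X$ first, these are $(\mathrm H,\mathrm B_1)$, $(\mathrm B_1,\mathrm W)$ and $(\mathrm H,\mathrm W)$, where $\mathrm B_1$ means a single ball.

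The containment programs of [6] describe all feasible pairs $(s,t)$, so they remain valid when side constraints are placed on the translate. We ask how closely this can be imitated in the three remaining cases.

**Formulation problem.** Given $\alpha\ge1$, find a small program that accepts only feasible pairs $(s,t)$, and accepts every pair that is feasible with a factor $\alpha$ to spare in the scale.

The program may have auxiliary variables, and any amount of computation may be spent on its coefficients. Its constraints may be linear, convex quadratic or semidefinite. The results are as follows.

- In case $(\mathrm H,\mathrm B_1)$, the best factor attainable with polynomial size is $\sqrt{3/2}$ (Theorems 3.1 and 3.2). Here we allow the change of scale variable used in the quadratic programs of [6].
- In cases $(\mathrm B_1,\mathrm W)$ and $(\mathrm H,\mathrm W)$, treated through OCP1, polynomial size does not even attain a small power of $n$ (Theorems 4.1 and 4.2).

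Freund and Orlin [8] showed that the three containment tests are NP-hard, and Brieden [4] proved hardness of approximation for radii of polytopes. Such results exclude efficient algorithms under complexity assumptions. For sufficient conditions for containment expressed as convex programs, see Kellner and Theobald [12] and Sadraddini and Tedrake [17].

Unconditional size bounds for combinatorial problems are due to Fiorini et al. [7], Lee, Raghavendra and Steurer [14], Kothari, Meka and Raghavendra [13], and recently [16, 19]. The hard objectives in [13, 14] involve a vanishing fraction of the coordinates, so they do not directly give the constant Euclidean gap needed here. The closest work in method is [19], which obtains lower bounds for formulations and their approximations from bounded independence. Lemma 2.2 below is a statement of that kind and may overlap with [19]. We prove it in full, and claim novelty for the containment theorems.

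## 2. Preliminaries

For vectors, $\|\cdot\|$ is the Euclidean norm, and $\mathcal B$ is the unit ball centered at the origin. For matrices, $\|\cdot\|_p$ is the Schatten norm, so that $p=1,2,\infty$ give the trace, Frobenius and operator norms. For $S\subseteq\{1,\dots,M\}$ put $y_S=\prod_{i\in S}y_i$ and $\partial_S=\prod_{i\in S}\partial_i$.

A set has *size* at most $N$ if it is a projection of the solution set of one linear matrix inequality of order $N$ together with any number of linear equations. A linear inequality contributes $1$ to the size. A convex quadratic or Euclidean norm constraint in $k$ variables contributes $O(k)$.

A set $\mathcal S\subseteq\mathbb R^{1+n}$ is an *$\alpha$-formulation* of an instance if, for all $s>0$ and all $t$:

(i) $(s,t)\in\mathcal S$ implies that $(s,t)$ is feasible;

(ii) $(s,t)\in\mathcal S$ whenever $(\alpha s,t)$ is feasible (for OCP1) or $(s/\alpha,t)$ is feasible (for OCP2).

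Program (Q3) of [6] replaces $s$, up to sign, by $s^2-t\cdot t$. To cover this, let $\psi$ be a continuous function on $(0,\infty)\times[0,\infty)$, strictly increasing in its first argument. An *$\alpha$-formulation in the variable $\psi$* is defined as above, with "$(s,t)\in\mathcal S$" replaced by "$(\psi(s,\|t\|),t)\in\mathcal S$".

We use three known facts.

**Factorization** [7, 10]. *If $\mathcal T$ has size $N$, there are nonzero matrices $V(z)\succeq0$, $z\in\mathcal T$, of order $N+1$ such that every affine function nonnegative on $\mathcal T$ equals $\operatorname{tr}UV(z)$ on $\mathcal T$ for some $U\succeq0$.*

**Matrix hypercontractivity** [2]. *If $G(y)=\sum_SG_Sy_S$ is matrix-valued, $y$ is uniform on $\{\pm1\}^M$, and $1\le p\le2$, then*

$$\sum_S(p-1)^{|S|}\|G_S\|_p^2\le\big(\mathbb E\|G(y)\|_p^p\big)^{2/p}.$$

**Orthogonal decomposition** [15, Chapter 8]. *On a product probability space, let $\mathbb E_i$ average over coordinate $i$, and put $D_S=\prod_{i\in S}(1-\mathbb E_i)$. A square-integrable function $R$ is the orthogonal sum of the functions $R^S=D_S\prod_{i\notin S}\mathbb E_iR$. Each $R^S$ depends only on the coordinates in $S$, and $D_SR=\sum_{S'\supseteq S}R^{S'}$.*

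**Lemma 2.1** (Derivatives of a resolvent). *Let $L\ge1$. Let $F$ be a multilinear polynomial whose coefficients are symmetric matrices of order at most $e^L$, with $0\preceq F\preceq I$ on $[-1,1]^M$. Let $\lambda\ge e^{-2L}$ and $R=(F+\lambda I)^{-1}$. If $0<\sigma<1$, $x\in[-1+\sigma,1-\sigma]^M$ and $k\ge1$, then*

$$\sum_{|S|=k}\|\partial_SR(x)\|_2^2\le e^{5L}\left(\frac{2e^4k\sqrt{LM}}{\sigma^2}\right)^k .$$

**Proof.** Put $Q=R(x)^{1/2}$ and

$$W(y)=Q\,(F(x+\sigma y)+\lambda I)\,Q=I+\sum_{S\ne\emptyset}H_Sy_S .$$

On $\{\pm1\}^M$ we have $0\preceq W\preceq(1+1/\lambda)I\preceq e^{3L}I$ and $\mathbb EW=I$. Since $H_S=\mathbb E[y_SW(y)]$, it follows that $\|H_S\|_\infty\le1$.

The map $\Phi_j(Z)=\sum_{|S|=j}H_SZH_S$ is self-adjoint on symmetric matrices with the Frobenius inner product. We first bound its norm. Let $Z$ be symmetric with $\|Z\|_2=1$, and put $G=ZWZ$ and $p=1+1/L$. Then $0\preceq G\preceq e^{3L}I$ and $\mathbb E\operatorname{tr}G=1$, so $\mathbb E\|G\|_p^p\le e^3$. Matrices of order at most $e^L$ satisfy $\|\cdot\|_1\le e\|\cdot\|_p$. Hypercontractivity therefore gives

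$$\sum_{|S|=j}\|ZH_SZ\|_1^2\le e^8L^j .$$

By $\|H_S\|_\infty\le1$ and the Cauchy–Schwarz inequality,

$$|\operatorname{tr}Z\Phi_j(Z)|\le\sum_{|S|=j}\|ZH_SZ\|_1\le e^4(LM)^{j/2}.$$

Thus $\Phi_j$ has norm at most $e^4(LM)^{j/2}$.

Now $R(x+\sigma y)=QW(y)^{-1}Q$. Expanding the inverse near $y=0$ gives, for $|S|=k$,

$$\sigma^k\partial_SR(x)=Q\Big(\sum(-1)^mH_{S_1}\cdots H_{S_m}\Big)Q .$$

The sum is over the ordered partitions of $S$ into nonempty parts, of which there are at most $k^k$. For fixed positive sizes $j_1+\dots+j_m=k$, summing over all sets of these sizes, disjoint or not, gives

$$\sum\|H_{S_1}\cdots H_{S_m}\|_2^2=\operatorname{tr}\big(\Phi_{j_1}\circ\dots\circ\Phi_{j_m}(I)\big)\le e^L\big(e^4\sqrt{LM}\big)^k.$$

There are at most $2^k$ choices of sizes, and $\|Q\|_\infty^4\le e^{4L}$. Applying Cauchy–Schwarz to the sum over partitions completes the proof. ∎

**Lemma 2.2** (Separation of sign vectors). *There is an absolute constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $M\ge\delta^{-20}$. Let $u$ be a random vector in $\{\pm1\}^M$, any $\delta M$ or fewer of whose coordinates are independent and uniform. Suppose that $\mathcal T\subseteq\mathbb R^M$ has size $N$ and that*

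(a) *$\mathcal T$ contains all but a fraction at most $e^{-\delta M}$ of $\{\pm1\}^M$;*

(b) *$u\cdot z\le(1-\delta)M$ for every $z\in\mathcal T$ and every value of $u$.*

*Then $N+1\ge\exp(\delta^3M^{1/5})$.*

**Proof.** Put $L=\lceil\delta^3M^{1/5}\rceil$, so that $1/\delta\le L\le2\delta^3M^{1/5}$, and suppose that $N+1\le e^L$. We construct a random symmetric matrix and obtain two incompatible estimates for its least eigenvalue. All numerical inequalities below hold once $\delta_0$ is small enough. We use the bound $(e/\beta)^{\beta M}$ for the number of sets $S$ with $|S|\le\beta M$.

*The matrix polynomial:* Let $\varphi_u(z)=1-\delta-u\cdot z/M$. By (b) and factorization,

$$\varphi_u(v)=\operatorname{tr}U(u)V(v)\qquad\text{for } v\in\mathcal T\cap\{\pm1\}^M.$$

We rescale the factors, as in [5]. Discard the common kernel of these $V(v)$, and apply a congruence so that $I$ maximizes the determinant on their convex hull. The first-order condition gives $\operatorname{tr}V(v)\le e^L$. Also $\operatorname{tr}U(u)\le2$, since it is an average of values $\varphi_u(v)$. After moving a factor $e^L$ we have

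$$0\preceq V(v)\preceq I,\qquad\operatorname{tr}U(u)\le2e^L.$$

Put $V(v)=0$ at the other sign vectors. Let $F$ be the multilinear extension of $V$. Then $0\preceq F\preceq I$ on $[-1,1]^M$, and the squared Frobenius norms of its coefficients sum to at most $e^L$. Let $\tilde F$ consist of the terms of $F$ of degree at most $\delta^2M$.

By (a), each coefficient of $\operatorname{tr}U(u)F-\varphi_u$ has absolute value at most $2e^{-\delta M}$. At most $e^{\delta M/2}$ monomials are retained in $\tilde F$. Hence

$$|\operatorname{tr}U(u)\tilde F(x)-\varphi_u(x)|\le2e^{-\delta M/2}\le\delta/8\qquad\text{for }x\in[-1,1]^M.\tag{2.1}$$

*A negative eigenvalue is likely:* Put $\rho=1-\delta/4$. Let $\xi_1,\dots,\xi_M$ be independent of each other and of $u$. With probability $\delta/4$ let $\xi_i$ be uniform on $[0,\rho]$, and otherwise let $\xi_i=\rho$. Put $x_i=u_i\xi_i$.

Since $\mathbb E(1-\xi_i)\le\delta/2$, Markov's inequality gives $u\cdot x/M\ge1-3\delta/4$ with probability at least $1/3$. In that event (2.1) gives $\operatorname{tr}U(u)\tilde F(x)\le-\delta/8$. As $\delta/16\ge e^{-L}$, we obtain

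$$\Pr\big[\lambda_{\min}(\tilde F(x))\le-e^{-2L}\big]\ge1/3.\tag{2.2}$$

*An approximate inverse:* Let $\nu$ be the common law of the $x_i$. For a matrix-valued function $G$, write

$$[G]=\Big(\int\|G\|_2^2\,d\nu^M\Big)^{1/2}.$$

Fix $\lambda\in[e^{-2L},e^L]$. Put $R=(F+\lambda I)^{-1}$ and $\tilde R=\sum_{|S|\le\delta^4M}R^S$, where the decomposition is taken under $\nu^M$. We claim that

$$[\tilde R]\le e^{3L},\qquad[(\tilde F+\lambda I)\tilde R-I]\le e^{-10L}.\tag{2.3}$$

The first bound follows from $\|R\|_2\le e^{3L}$ and orthogonality. For the second, write

$$(\tilde F+\lambda I)\tilde R-I=(F+\lambda I)(\tilde R-R)+(\tilde F-F)\tilde R.\tag{2.4}$$

A smooth matrix-valued function $G$ of one variable satisfies

$$\int\|G-\mathbb EG\|_2^2\,d\nu\le\Big(\int_{-\rho}^{\rho}\|G'(y)\|_2\,dy\Big)^2\le\frac{16}\delta\int\|G'\|_2^2\,d\nu .$$

Applying this in each coordinate of $S$ gives $[D_SR]^2\le(16/\delta)^{|S|}[\partial_SR]^2$. Take $k=30L\le\delta^4M$. Then

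$$\sum_{|S|=k}[D_SR]^2=\sum_{S'}\binom{|S'|}{k}[R^{S'}]^2\ge\Big(\frac{\delta^4M}k\Big)^k[R-\tilde R]^2.$$

Lemma 2.1 with $\sigma=\delta/4$ now yields

$$[R-\tilde R]^2\le e^{5L}\left(\frac{512e^4k^2\sqrt L}{\delta^7\sqrt M}\right)^k\le e^{-25L},$$

because the quantity in parentheses is $O(\sqrt\delta)$, and so is at most $1/e$. The first term of (2.4) therefore has norm at most $2e^{-11.5L}$.

For the second term, the monomials $x_S$ are orthogonal under $\nu^M$ and bounded by $\rho^{|S|}$. Hence

$$[F-\tilde F]\le e^{L}\rho^{\delta^2M}\le e^{L-\delta^3M/4}.$$

Moreover $\|R^S\|_2\le2^{|S|}e^{3L}$ pointwise, so

$$\|\tilde R\|_2\le(2e/\delta^4)^{\delta^4M}e^{3L}\le e^{3L+\delta^3M/8}.$$

The second term of (2.4) thus has norm at most $e^{4L-\delta^3M/8}\le e^{-11L}$. This proves (2.3).

*A negative eigenvalue is unlikely:* The squared Frobenius norms of $\tilde F$, $\tilde R$ and $(\tilde F+\lambda I)\tilde R-I$ are sums of functions of at most $2(\delta^2+\delta^4)M\le\delta M$ coordinates each. Their expectations at the random point $x$ therefore equal their expectations under $\nu^M$.

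Suppose that $\tilde F(x)$ has an eigenvalue within $e^{-8L}$ of $-\lambda$. Multiplying $(\tilde F+\lambda I)\tilde R-I$ on the left by a corresponding unit eigenvector shows that

$$1\le e^{-8L}\|\tilde R(x)\|_2+\|(\tilde F(x)+\lambda I)\tilde R(x)-I\|_2 .$$

By (2.3) and Markov's inequality, this has probability at most $4e^{-10L}+4e^{-20L}\le8e^{-10L}$.

At most $e^{9L}$ such windows cover $[-e^L,-e^{-2L}]$. An eigenvalue below $-e^L$ has probability at most $e^{-L}$, since $[\tilde F]^2\le e^L$. The probability in (2.2) is thus at most $9e^{-L}<1/3$, a contradiction. ∎

The idea of replacing a semidefinite factor by an object of low degree comes from [14]. Evaluating a truncated expansion at a planted point is akin to the pseudo-calibration of Barak et al. [1].

We next build the polytope behind all our examples. Let $\ell,g\ge2$ and $h\ge1$ be integers, and put

$$w=\lceil24g^2\ln\ell\rceil,\quad\Delta=8g^2\ell^2,\quad J=\Delta h,\quad M=wJ,\quad\delta_1=\frac1{2025\,\Delta^3w}.$$

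Choose $J$ ordered triples of indices from $\{1,\dots,h\}$. Associate with each triple the sum of its three unit vectors over $GF(2)$. We require that any $\delta_1M=h/(45\Delta)^2$ or fewer of these sums be linearly independent.

Such a choice exists. Choose all indices independently and uniformly. If $j$ of the sums add to zero, their $3j$ indices can be matched in equal pairs. For $j\le\delta_1M$, the probability that this happens for some $j$ triples is at most

$$(e\Delta h/j)^j(3j/h)^{3j/2}\le\big(15\Delta\sqrt{j/h}\big)^j\le3^{-j},$$

and these bounds sum to less than $1$.

Call the elements of $\Sigma=\{\pm1\}^w$ *labels*, and multiply labels coordinatewise. Let $\mathcal P\subseteq\mathbb R^{J8^w}$ consist of the vectors $\mu=(\mu_1,\dots,\mu_J)$ such that

- each $\mu_q$ is a probability distribution on $\Sigma^3$, with one label for each position of triple $q$;
- any two positions carrying the same index have the same marginal distribution.

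Apart from $\mu\ge0$, this takes at most $J(1+3\cdot2^w)$ equations, which is less than $J8^w/2$. Let $\theta_q(\mu)\in[-1,1]^w$ be the expected product of the three labels under $\mu_q$. Then $\theta=(\theta_1,\dots,\theta_J)$ is a linear map taking $\mathcal P$ into $[-1,1]^M$.

**Lemma 2.3** (Properties of $\mathcal P$).

(i) (Long points) *There is a random point $\mu^*\in\mathcal P$ with $\|\mu^*\|^2=J$ and $u=\theta(\mu^*)\in\{\pm1\}^M$, such that any $\delta_1M$ or fewer coordinates of $u$ are independent and uniform.*

(ii) (Short points) *All but a fraction at most $e^{-\delta_1M}$ of the vectors $v\in\{\pm1\}^M$ satisfy*

$$\Big(1-\frac1g\Big)\Big(\frac{\|\mu\|^2}J-\frac2\ell\Big)\le1-\frac{\theta(\mu)\cdot v}M\qquad\text{for all }\mu\in\mathcal P.\tag{2.5}$$

**Proof.** (i) Give the indices independent uniform labels, and let $\mu_q^*$ be the point mass at the labels of triple $q$. Linear independence over $GF(2)$ makes any $\delta_1M$ or fewer of the blocks $\theta_q(\mu^*)$ independent and uniform.

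(ii) Let $v=(v_1,\dots,v_J)$ be uniform. Fix a list of $\ell$ labels for each index, with repetition allowed. Call $q$ *exceptional* if some three labels, taken from the lists of its three indices, have a product $\pi$ with $\pi\cdot v_q>w/g$.

These events are independent. By Hoeffding's inequality each has probability at most $\ell^3e^{-w/(2g^2)}$. The probability that at least $J/\ell$ of them occur is at most

$$\big(e\ell^4e^{-w/(2g^2)}\big)^{J/\ell}\le e^{-M/(4g^2\ell)}.$$

There are $2^{w\ell h}\le e^{M/(8g^2\ell)}$ systems of lists. So, outside a fraction $e^{-M/(8g^2\ell)}\le e^{-\delta_1M}$ of the $v$, every system has fewer than $J/\ell$ exceptional $q$.

Take such a $v$ and any $\mu\in\mathcal P$. In the list of each index, include all labels of marginal probability at least $1/\ell$. Let $\kappa_q$ be the total mass of those atoms of $\mu_q$ that have mass at least $1/\ell$. These atoms use only listed labels, and $\|\mu_q\|^2\le\kappa_q+1/\ell$. If $q$ is not exceptional, then

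$$1-\theta_q(\mu)\cdot v_q/w\ge(1-1/g)\kappa_q .$$

If $q$ is exceptional, the left side is still nonnegative and $\|\mu_q\|^2\le1$. Averaging over $q$ gives (2.5). ∎

We call $v$ *good* if it satisfies (2.5). Random parity equations in three variables are the hard instances of Grigoriev [11] and Schoenebeck [18]. Listing the heavy labels is a standard device in hardness of approximation.

## 3. The smallest ball containing an H-cell

Let $\mathcal X=\{x\mid Ax\le b\}$ be nonempty and bounded, where $A$ has $m$ rows, and let $\mathcal Y=\mathcal B$. A pair $(s,t)$ with $s>0$ is feasible for OCP2 exactly when

$$s\ge f(t):=\max_{x\in\mathcal X}\|x-t\|.$$

*Case $(H,B_1)$ is a quadratic program up to a factor $\sqrt{3/2}$*

Let $c$ and $r$ be the center and radius of the smallest ball containing $\mathcal X$. With $a$ standing for $s^2-t\cdot t$, consider

$$\text{(Q)}\quad\begin{cases}\underset{a,t,\lambda}{\text{minimum}}&t\cdot t+a,\\ \text{subject to}&a\ge r^2-c\cdot c+2\lambda b,\\&\lambda A=c-t,\quad\lambda\ge0.\end{cases}$$

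**Theorem 3.1.** *The pairs $(a,t)$ that are feasible in* (Q) *for some $\lambda$ form a $\sqrt{3/2}$-formulation in the variable $s^2-t\cdot t$. Its size is at most $m+1$.*

**Proof.** By linear programming duality, $(s^2-t\cdot t,\,t)$ is such a pair exactly when

$$s^2\ge r^2+\|c-t\|^2+2\max_{x\in\mathcal X}(x-c)\cdot(c-t).\tag{3.1}$$

The right side is at least $f(t)^2$, because $\|x-c\|\le r$ on $\mathcal X$.

The center $c$ is a convex combination of points of $\mathcal X$ at distance $r$ from it. Averaging $\|x-t\|^2$ over these points gives $r^2+\|c-t\|^2\le f(t)^2$. Also, for every $x\in\mathcal X$,

$$4(x-c)\cdot(c-t)\le\|x-t\|^2\le f(t)^2.$$

So the right side of (3.1) is at most $\tfrac32f(t)^2$. ∎

Program (Q) combines (Q3) of [6] with the use made there of Farkas' lemma. The bound $r^2+\|c-t\|^2\le f(t)^2$ underlies the factor $\sqrt2$ of Goel, Indyk and Varadarajan [9] for farthest neighbors. Note that (Q) takes the unconstrained optimum as data, so it is not a method for finding that optimum. Once written down, it approximates the problem under any linear side constraints on $t$.

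*Case $(H,B_1)$ has no small formulation below $\sqrt{3/2}$*

**Theorem 3.2.** *Fix $1\le\alpha<\sqrt{3/2}$ and a variable $\psi$ as in Section 2, for example $s$ or $s^2-t\cdot t$. There is $\varepsilon>0$ such that, for every large $n$, some bounded H-cell in $\mathbb R^n$ with at most $2n$ inequalities has no $\alpha$-formulation in the variable $\psi$ of size less than $\exp(\varepsilon n^{1/5})$.*

**Proof.** Take $g=\ell$ so large that

$$s_0:=\alpha\sqrt{4/3+2/\ell}<\sqrt2 .$$

Keep these parameters fixed and let $h$ grow. In dimension $n=M+J8^w$, define

$$\mathcal X=\left\{\left(\frac{\theta(\mu)}{\sqrt{3M}},\ \sqrt{\frac2{3J}}\,\mu\right)\ \middle|\ \mu\in\mathcal P\right\},\qquad t(z)=\left(\frac{-z}{\sqrt{3M}},\,0\right)\quad(z\in\mathbb R^M).$$

Counting each equation twice, $\mathcal X$ is given by at most $2n$ inequalities. We have

$$f(t(z))^2=\max_{\mu\in\mathcal P}\left(\frac{\|\theta(\mu)+z\|^2}{3M}+\frac{2\|\mu\|^2}{3J}\right).\tag{3.2}$$

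Let $v$ be good. Since $\|\mu\|^2\le J$, inequality (2.5) gives $\theta(\mu)\cdot v/M+\|\mu\|^2/J\le1+3/\ell$. Since also $\|\theta(\mu)\|^2\le M$,

$$f(t(v))^2\le\frac23+\frac23\Big(1+\frac3\ell\Big)=\Big(\frac{s_0}\alpha\Big)^2.\tag{3.3}$$

Let $\mathcal S$ be an $\alpha$-formulation in the variable $\psi$, of size $N$. Put $\tau=1/\sqrt3$ and $a_0=\psi(s_0,\tau)$, and define

$$\mathcal T=\{z\in[-1,1]^M\mid(a_0,t(z))\in\mathcal S\}.$$

This set has size at most $N+2M$. It contains every good $v$, by (3.3) and $\|t(v)\|=\tau$.

Fix $s_1\in(s_0,\sqrt2)$. By the continuity and monotonicity of $\psi$, we can choose a positive $\delta\le\min(\delta_0,\delta_1)$, independent of $h$, such that

$$\frac{(2-\delta)^2+2}3>s_1^2,\qquad\psi(s_0/2,\tau')<a_0<\psi(s_1,\tau')\quad\text{for all }\tau'\in[(1-\delta)\tau,\tau].$$

Suppose that $z\in\mathcal T$ and $u\cdot z>(1-\delta)M$, for some value $u=\theta(\mu^*)$ from Lemma 2.3. Then $\|t(z)\|\in[(1-\delta)\tau,\tau]$. Hence $a_0=\psi(s,\|t(z)\|)$ for some $s\in(s_0/2,s_1)$, and condition (i) of a formulation gives $f(t(z))<s_1$.

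On the other hand, $\|u+z\|\ge u\cdot(u+z)/\sqrt M\ge(2-\delta)\sqrt M$. Taking $\mu=\mu^*$ in (3.2) gives $f(t(z))>s_1$, a contradiction.

Thus Lemma 2.2 applies to $\mathcal T$ for large $h$, and

$$N+2M+1\ge\exp(\delta^3M^{1/5}).$$

Both $M$ and $n$ are fixed multiples of $h$, which proves the theorem in these dimensions. For the dimensions in between, append coordinates fixed at zero, using two inequalities for each. ∎

## 4. The largest ball or H-cell in a W-cell

We now use OCP1, with no change of variable. Let $\mathcal X=\mathcal B$, and let $\mathcal Y$ be a W-cell with $m$ generators. The cross-polytope whose vertices lie on the axes at distance $\sqrt n$ from the origin is between $\mathcal B$ and $\sqrt n\,\mathcal B$. Using it in place of the ball in the linear program of [6] for two W-cells gives a $\sqrt n$-formulation of size $O(nm)$. A power of $n$ cannot be avoided.

*Case $(B_1,W)$ has no small formulation within a small power of $n$*

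**Theorem 4.1.** *In each of the following statements, $\mathcal X=\mathcal B$ and $\mathcal Y$ is the convex hull of at most $2n$ points of $\mathbb R^n$.*

(i) (Constant factors) *For every $\alpha\ge1$ there is $\varepsilon>0$ such that, for infinitely many $n$, some $\mathcal Y$ has no $\alpha$-formulation of size less than $\exp(\varepsilon n^{1/5})$.*

(ii) (Polynomial factors) *For infinitely many $n$, some $\mathcal Y$ has no $n^{1/700}$-formulation of size less than $\exp(n^{1/50})$.*

**Proof.** Take $g=2$ and $n=J8^w$. Define

$$\mathcal K=\{y\in\mathbb R^n\mid y\cdot\mu\ge0\text{ for all }\mu\in\mathcal P\}.$$

The cone generated by $\mathcal P$ is described by $n$ sign constraints and fewer than $n/2$ homogeneous equations. By Farkas' lemma, $\mathcal K$ has fewer than $2n$ generators. Furthermore,

$$s\mathcal B+t\subseteq\mathcal K\quad\Longleftrightarrow\quad t\cdot\mu\ge s\|\mu\|\ \text{ for all }\mu\in\mathcal P.\tag{4.1}$$

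The coordinates of every $\mu\in\mathcal P$ sum to $J$. So there is an affine map $z\mapsto t(z)$ with

$$t(z)\cdot\mu=1+\frac1\ell-\frac{\theta(\mu)\cdot z}M\qquad(\mu\in\mathcal P).$$

For good $v$, inequality (2.5) reads $\|\mu\|^2/J\le2\,t(v)\cdot\mu$. Also $t(v)\cdot\mu\ge1/\ell$. Together these give $\|\mu\|^2\le2\ell J\,(t(v)\cdot\mu)^2$. By (4.1),

$$s_0\mathcal B+t(v)\subseteq\mathcal K,\qquad\text{where } s_0=(2\ell J)^{-1/2}.$$

Let $\mathcal Y\subseteq\mathcal K$ be the convex hull of the origin and large multiples of the generators of $\mathcal K$. By Carathéodory's theorem, the points of a bounded subset of $\mathcal K$ are nonnegative combinations of the generators with bounded coefficients. We may therefore choose the multiples so that $\mathcal Y$ contains $s_0\mathcal B+t(v)$ for every good $v$.

Suppose that $\alpha\le\sqrt{\ell/8}$, and let $\mathcal S$ be an $\alpha$-formulation of size $N$. The set

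$$\mathcal T=\{z\in\mathbb R^M\mid(s_0/\alpha,\,t(z))\in\mathcal S\}$$

has size at most $N$ and contains every good $v$. For $z\in\mathcal T$, applying (4.1) at $\mu^*$ gives

$$1+\frac1\ell-\frac{u\cdot z}M\ge\frac{s_0\sqrt J}\alpha\ge\frac2\ell,$$

that is, $u\cdot z\le(1-1/\ell)M$. Since $\delta_1\le1/\ell$, Lemma 2.2 yields

$$N+1\ge\exp(\delta^3M^{1/5})\qquad\text{whenever }0<\delta\le\min(\delta_0,\delta_1)\text{ and }M\ge\delta^{-20}.\tag{4.2}$$

For (i), fix $\ell\ge8\alpha^2$ and let $h$ grow.

For (ii), let $\ell$ grow, with $h=\ell^{138}$ and $\delta=\ell^{-7}$. Here $w=\lceil96\ln\ell\rceil$, $\Delta=32\ell^2$ and $M=32w\ell^{140}$. For large $\ell$ the conditions in (4.2) hold, so $N+1\ge\exp(\ell^7)$. Since $96\ln8<200$, we also have $n\le\ell^{340}$ for large $\ell$. Hence $n^{1/700}\le\sqrt{\ell/8}$ and $N\ge\exp(n^{1/50})$ for large $\ell$. ∎

*Case $(H,W)$ has no small formulation within a small power of $n$*

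**Theorem 4.2.** *There is $\gamma>0$ such that, for infinitely many $n$, some H-cell $\mathcal X$ and W-cell $\mathcal Y$ in $\mathbb R^n$ admit no $n^\gamma$-formulation of OCP1 of size less than $\exp(n^\gamma)$. The cells have $O(n)$ inequalities and generators, respectively, and need not be bounded.*

**Proof.** Let $\mathcal Y_0\subseteq\mathbb R^k$ be a polytope from Theorem 4.1(ii). By Ben-Tal and Nemirovski [3], there is an H-cell $\mathcal X\subseteq\mathbb R^n$, with $k\le n=O(k)$ and $O(k)$ inequalities, whose projection on the first $k$ coordinates lies between $\mathcal B$ and $2\mathcal B$.

Put $\mathcal Y=\mathcal Y_0\times\mathbb R^{n-k}$. In any $\alpha$-formulation for $(\mathcal X,\mathcal Y)$, set the last $n-k$ coordinates of $t$ to zero. The result is a $2\alpha$-formulation for $(\mathcal B,\mathcal Y_0)$ of no greater size. Hence any positive $\gamma<1/700$ will do. ∎

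## 5. Remark

Both features of our notion of formulation are needed. If only the optimal value had to be correct, it could be written into the program as a constant. If arbitrary convex functions were allowed at unit cost, the single constraint $f(t)\le s$ would formulate case $(\mathrm H,\mathrm B_1)$ exactly.

The factor $\sqrt{3/2}$ is sharp, but the exponents are not claimed to be. The cells of Theorem 3.2 have at most $4^n$ vertices, so conversion to a W-cell followed by (Q3) of [6] is exact and has size at most $4^n$. Below the threshold, the worst-case size for $2n$ inequalities therefore lies between $\exp(\Omega(n^{1/5}))$ and $4^n$. In case $(\mathrm B_1,\mathrm W)$, the best exponent of $n$ in the factor attainable with polynomial size lies between $1/700$ and $1/2$.
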